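# Constrained Minimum Spanning Trees by Bubble Sort

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a graph has a nonnegative weight and a nonnegative length, and some spanning tree has length at most $L$. Let $W$ be the least weight of such a tree. Ravi and Goemans showed that, for every fixed $\epsilon>0$, a spanning tree of weight at most $W$ and length at most $(1+\epsilon)L$ can be found in polynomial time. We give a short proof of their theorem that uses nothing about spanning trees beyond Kruskal's algorithm. We bubble sort the short edges from weight order into length order, using a ratio rule. We then run Kruskal's algorithm on every intermediate list, with a few long edges placed in front. The proof needs no optimal Lagrange multiplier, no polytope and no exchange path between optimal trees. For fixed $\epsilon$ the algorithm is strongly polynomial, and it applies to any matroid given by an independence oracle.

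**Keywords**: Approximation scheme, minimum spanning trees, greedy algorithm, bubble sort.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges. Every edge $e$ has a weight $w_e$ and a length $l_e$, both nonnegative integers. For a set $X$ of edges and any edge costs $c$, write $c(X)=\sum_{e\in X}c_e$. The *constrained minimum spanning tree problem* asks for the lightest spanning tree $T$ with $l(T)\le L$, where $L$ is a given budget. It is weakly NP-hard [2].

We assume throughout that some spanning tree meets the budget, which one minimum spanning tree computation can check. We write $W$ for the optimum weight. An $(\alpha,\beta)$-approximation algorithm returns a spanning tree $T$ with $l(T)\le\alpha L$ and $w(T)\le\beta W$. Our purpose is to give a simpler proof of the following result.

**Theorem 1.1** (Ravi and Goemans [12]) Fix $\epsilon>0$. The constrained minimum spanning tree problem has a polynomial-time $(1+\epsilon,1)$-approximation algorithm.

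As in [12], the algorithm is strongly polynomial. It also works for the bases of any matroid, given an independence oracle.

The idea is to move between *lists of edges* instead of between trees. Passing from one optimal tree to another by single exchanges, staying optimal on the way, requires an argument. The corresponding step for lists is immediate: two neighbours of equal cost can be swapped, and the list stays sorted. Kruskal's algorithm then turns the lists into trees.

### Related work

The proof of Ravi and Goemans [12] takes a multiplier $z^*$ that maximizes the Lagrangean lower bound. It perturbs $z^*$ to show that the minimum trees for $w+z^*l$ include one on each side of the budget. It then joins these two trees by a path in a face of the spanning tree polytope, using the characterization of adjacency on that polytope. Finally, both $z^*$ and the path must be computed. We replace all these steps by one sorting procedure, whose analysis does not involve the graph. We keep three ideas from [12]: enumerating the long edges, selecting a tree just above the budget, and bounding its weight by the Lagrangean inequality.

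Grandoni, Ravi, Singh and Zenklusen [8] gave another proof, which extends to any fixed number of budgets. It is short, but it rests on solving a linear program with exponentially many constraints and on the structure of its vertices. Hassin and Levin [9] improved the dependence of the running time on $\epsilon$, in the version that meets the budget and approximates the weight. Doron-Arad, Shachnai and Shmerler [4] extended their method to matroids. Both papers combine the Lagrangean approach with matroid intersection.

Following the order of the costs $w_e+zl_e$ as $z$ grows is a standard technique for parametric spanning trees and matroids [1, 10]. So is the fact that a single crossing changes the tree by at most one exchange. Simultaneous crossings are often removed by perturbation, as in [10]. The resulting orders are known in geometry from the circular sequences of Goodman and Pollack [7]. Our ratio rule is that of the parametric simplex method. Bachtler, Fritz and Ruzika [3], building on Ehrgott [6], apply such a rule to adjacent bases in order to compute the extreme supported points of a bicriteria matroid problem. We claim none of these devices as new. Our contribution is to show that the ratio rule, applied to neighbours in a list, gives a complete proof of Theorem 1.1 with no separate treatment of ties.

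Section 2 recalls Kruskal's algorithm, and Section 3 describes the sorting procedure. Section 4 combines them into the approximation scheme. Section 5 covers the running time and matroids.

## 2 Kruskal's algorithm

A *list* is a sequence of distinct edges, not necessarily all of $E$. It is *sorted by* $c$ if the costs $c_e$ are nondecreasing along it; equal costs may appear in any order. For a list $\pi$, let
$$K(\pi)=\{e\in\pi:\ \text{the edges before } e \text{ in } \pi \text{ do not connect the ends of } e\}.$$
This is the set that Kruskal's algorithm keeps when it scans $\pi$. The first lemma is the classical correctness of that algorithm [11, 5]. We include its proof for completeness.

**Lemma 2.1** Suppose that $\pi$ contains the edges of a spanning tree $T$. Then $K(\pi)$ is a spanning tree. If $\pi$ is sorted by $c$, then $c(K(\pi))\le c(T)$.

**Proof:** By induction, the edges kept from any prefix of $\pi$ form a forest with the same components as the prefix, and hence a largest forest in the prefix. In particular, $K(\pi)$ is a spanning tree. If $\pi$ is sorted by $c$, then for each $\theta$ its edges of cost at most $\theta$ form a prefix, so $K(\pi)$ has at least as many of them as $T$. Thus, for every $j$, the $j$th cheapest edge of $K(\pi)$ costs no more than the $j$th cheapest edge of $T$. ∎

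**Lemma 2.2** If $\pi'$ is obtained from $\pi$ by swapping an edge $e$ with the edge just after it, then $l(K(\pi'))\ge l(K(\pi))-l_e$.

**Proof:** No edge other than $e$ gains a predecessor, so $K(\pi')\supseteq K(\pi)\setminus\{e\}$. ∎

## 3 The sorting procedure

Call two consecutive edges $e,f$ of a list, with $e$ first, a *descent* if $l_e>l_f$. We sort a set $S$ of edges as follows.

> Start with a list $\pi_0$ of $S$ sorted by weight. While the list has a descent, swap a descent $e,f$ for which the ratio
> $$\frac{w_f-w_e}{l_e-l_f}$$
> is smallest, breaking ties arbitrarily. Let $\pi_i$ be the list after $i$ swaps.

**Theorem 3.1** The procedure stops after $N\le\binom{|S|}{2}$ swaps, and $\pi_N$ is sorted by length. Each $\pi_i$ is sorted by $w+z_il$ for some $z_i\ge0$.

### Proof of Theorem 3.1:

Every swap lowers by one the number of pairs, consecutive or not, in which a longer edge precedes a shorter one. A list without descents is sorted by length. This proves the first statement.

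For the second, take $z_0=0$ and let $z_{i+1}$ be the ratio of the descent swapped in $\pi_i$. The list $\pi_i$ is sorted by $w+zl$ exactly when
$$z\,(l_e-l_f)\le w_f-w_e\qquad\text{for all consecutive } e,f \text{ in } \pi_i. \tag{1}$$
Suppose inductively that (1) holds at $z=z_i\ge0$. Applied to the swapped descent, it gives $z_{i+1}\ge z_i$. It follows that (1) also holds at $z=z_{i+1}$. For descents, this is because $z_{i+1}$ is the smallest ratio. For the other pairs, it is because the left side does not increase with $z$.

So $\pi_i$ is sorted by $w+z_{i+1}l$. The two swapped edges have equal cost under this function, and therefore $\pi_{i+1}$ is sorted by it too. ∎

## 4 The approximation scheme

Call an edge *short* if $l_e\le\epsilon L$, and *long* otherwise. For a set $F$ of long edges and a list $\pi$ of short edges, let $F\pi$ be the list consisting of $F$, in a fixed order, followed by $\pi$. The algorithm has three steps.

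1. Apply the sorting procedure to the short edges, obtaining $\pi_0,\dots,\pi_N$.
2. Compute $K(F\pi_i)$ for every $i$ and every set $F$ of fewer than $1/\epsilon$ long edges.
3. Among the results that are spanning trees of length at most $(1+\epsilon)L$, return the lightest.

### Proof of Theorem 1.1:

For fixed $\epsilon$ there are polynomially many pairs $(F,i)$, so the algorithm runs in polynomial time. We must show that some pair gives a spanning tree of length at most $(1+\epsilon)L$ and weight at most $W$.

Let $T^*$ be an optimal tree, and let $F$ be its set of long edges. Since $l(T^*)\le L$, we have $|F|<1/\epsilon$. Each list $F\pi_i$ contains $T^*$, so $T_i=K(F\pi_i)$ is a spanning tree. It contains $F$, because $F$ is a forest and comes first.

Whenever $\pi_i$ is sorted by nonnegative costs $c$, we have $c(T_i)\le c(T^*)$. Indeed, resetting the costs on $F$ to zero lowers both sides by the same amount and makes $F\pi_i$ sorted, so Lemma 2.1 applies. Taking $c$ to be $w$, $l$ and $w+z_il$ in turn, we obtain from Theorem 3.1
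$$w(T_0)\le W,\qquad l(T_N)\le L,\qquad w(T_i)+z_i\,l(T_i)\le W+z_iL\quad\text{for all } i. \tag{2}$$

Let $i$ be the first index with $l(T_i)\le(1+\epsilon)L$. It exists by the second inequality in (2). If $i=0$, the first inequality finishes the proof. Otherwise, as only short edges are swapped, Lemma 2.2 gives
$$l(T_i)\ \ge\ l(T_{i-1})-\epsilon L\ >\ L.$$
Since $z_i\ge0$, the third inequality now gives $w(T_i)\le W$. ∎

For $\epsilon=1$ the only choice is $F=\emptyset$, so one bubble sort and its Kruskal trees already give a $(2,1)$-approximation.

## 5 Implementation

### 5.1 Running time

Replacing $\epsilon$ by $1/\lceil1/\epsilon\rceil$, we may assume that $\epsilon=1/k$ for a fixed positive integer $k$. Step 1 makes $O(m^2)$ swaps, each found by scanning the list. Step 2 considers $O(m^{k-1})$ sets $F$ and $O(m^2)$ lists for each. One run of Kruskal's algorithm takes $O(m\log n)$ time. The total is $O(m^{k+2}\log n)$ operations.

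Ratios are compared by cross-multiplying differences of input numbers, so all intermediate numbers have polynomial size. The algorithm is therefore strongly polynomial. It is slower than the implementation in [12], which uses parametric search and dynamic trees to spend nearly linear time on each $F$. Theorem 1.1 does not require that bound, and we do not reprove it.

### 5.2 Matroids

For a matroid on $E$, let $K(\pi)$ consist of the elements of $\pi$ that lie outside the span of their predecessors. Read "independent set" for "forest", "basis" for "spanning tree", and "the same span" for "the same components".

Lemma 2.1 holds with the same proof, because an independent subset that spans a prefix is a largest independent subset of it. Lemma 2.2 uses only that a subset of a set has no larger span. Section 3 does not involve the matroid, and Section 4 is unchanged. Each $K(F\pi_i)$ is computed with at most $m$ independence tests, and it is a basis exactly when its size equals the rank. This proves Theorem 1.1 for every matroid given by an independence oracle.
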